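# Predictor-Rejector Abstention with Many Classes: Optimal Bounds and Jointly Convex Surrogates

Claude

*Autonomous unpublished manuscript*

## Abstract

We study surrogate losses for multi-class abstention in which a predictor and a rejector are trained together. Mao, Mohri and Zhong (2024a) proved $(\mathcal H,\mathcal R)$-consistency bounds for three such losses. For the mean absolute error with $n$ classes, their bound is $\max\{2n\sqrt t,nt\}$, where $t$ is the surrogate regret. Under the same assumptions, we prove the bound $\sqrt{5ct}+2t$, where $c$ is the abstention cost. It does not depend on $n$, and neither constant can be lowered. For small $t$ we determine the best possible bound exactly for all three losses. We extend the analysis to general auxiliary functions, obtain linear bounds with an optimal constant that stays bounded in $n$, and characterize the consistent members of the family. Finally, we show that the family contains a consistent loss that is jointly convex in the predictor and the rejector if and only if $c<1/2$. We then construct smooth, jointly convex losses outside the family that satisfy our bounds for every cost.

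## 1 Introduction

When mistakes are expensive, a classifier should be able to decline to answer. The label sets in such applications can be large, so it matters how learning guarantees depend on the number of classes.

There are several ways to model this option. *Confidence-based methods* apply a threshold to the class scores (Chow, 1970; Ramaswamy et al., 2018). The *score-based formulation* treats abstention as one more label (Mozannar and Sontag, 2020). The *predictor-rejector formulation* of Cortes, DeSalvo and Mohri (2016a,b), which we study here, learns a separate function whose sign decides whether to abstain. Appendix A discusses related work in more detail.

For two labels, Cortes et al. gave consistent surrogates that are jointly convex in the predictor and the rejector. Ni et al. (2019) showed that natural multi-class extensions are inconsistent and asked whether a consistent surrogate exists. Mao, Mohri and Zhong (2024a, Theorem 2) answered by proving $(\mathcal H,\mathcal R)$-consistency bounds for three losses. Two of their bounds grow with $n$, and none of their losses is jointly convex. *What are the best bounds for these losses, and can a jointly convex loss achieve them?*

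Section 3 answers the first question. The table gives the results in the scaling of Mao et al.

| Multi-class loss | Mao et al. (2024a) | This paper, all $t$ | Exact optimum, small $t$ |
|---|---|---|---|
| Mean absolute error | $\max\{2n\sqrt t,nt\}$ | $\sqrt{5ct}+2t$ | $2\sqrt{ct}+t$ |
| Constrained hinge | $\max\{2\sqrt{nt},t\}$ | $\sqrt{5ct/n}+2t/n$ | $2\sqrt{ct/n}+t/n$ |
| $\rho$-margin | $\max\{2\sqrt t,t\}$ | $\min\{2\sqrt{ct}+t,(1+\sqrt c)\sqrt t\}$ | $2\sqrt{ct}+t$ |

Section 4 answers the second question, first with a negative result and then with a construction. Our contributions are the following.

- Bounds that do not grow with $n$ for the three losses of Mao et al., with matching lower bounds (Theorem 1).
- Bounds for general auxiliary functions, including a linear bound whose optimal constant is at most $3$ when $c\le1/2$ (Theorem 3).
- A characterization of the consistent losses in the family, and a lower bound that shows the three losses to be optimal (Theorem 4).
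- A sharp threshold at $c=1/2$ for joint convexity within the family (Theorem 5).
- Jointly convex surrogates that satisfy our bounds for all $n$ and $c$ (Theorem 6). To our knowledge, no consistent jointly convex predictor-rejector surrogate was previously known for $n\ge3$.

## 2 Preliminaries

Let $\mathcal X$ be the input space and $\mathcal Y=\{1,\dots,n\}$ the label set, with $n\ge2$. Let $\Delta$ be the probability simplex on $\mathcal Y$, with vertices $e_y$. We write $a_+=\max\{a,0\}$.

**Predictor-rejector formulation.** A predictor $h\in\mathcal H$ outputs a score vector $h(x,\cdot)$ and predicts a label $\mathsf h(x)$ of largest score, with ties broken by a fixed rule. A rejector $r\in\mathcal R$ is a real-valued function. For a cost $c\in(0,1)$, the target loss is
$$
\mathsf L_{\rm abs}(h,r,x,y)=1_{\mathsf h(x)\ne y}\,1_{r(x)>0}+c\,1_{r(x)\le0}.
$$
Abstaining can be strictly better than predicting only when $c<1-1/n$, and our lower bounds concern that range.

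Like Mao et al. (2024a), we assume throughout that $\mathcal H$ is symmetric and complete and that $\mathcal R$ is complete. Thus, at each $x$, the vector $u=h(x,\cdot)$ ranges over $U=\mathbb R^n$ and $r(x)$ ranges over $\mathbb R$. For constrained losses, $U=\{u:\sum_yu_y=0\}$. When $x$ is fixed, we write $r$ for $r(x)$.

**Single-stage surrogate losses.** The family of Mao et al. is
$$
\mathsf L(u,r,y)=\ell(u,y)\,\Phi(-\alpha r)+\Psi(c)\,\Phi(\beta r),\tag{1}
$$
where $\ell:U\times\mathcal Y\to[0,\infty)$ and $\alpha,\beta,\Psi(c)>0$. We call the auxiliary function $\Phi:\mathbb R\to[0,\infty)$ *admissible* if it is convex, non-increasing and differentiable at $0$, with $\Phi(0)=1$ and $\Phi'(0)<0$. The exponential, hinge and base-2 logistic functions are admissible.

Let $\rho_u(y)=u_y-\max_{k\ne y}u_k$ and fix $\rho>0$. We write $\mathsf L_{\rm mae}$, $\mathsf L_{\rm hinge}$ and $\mathsf L_{\rm mar}$ for (1) with $\alpha=\beta=1$, $\Psi(c)=c$ and, respectively,
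$$
\ell(u,y)=1-\frac{e^{u_y}}{\sum_ke^{u_k}},\qquad
\frac1n\sum_{k\ne y}\Big(1+\frac{u_k}\rho\Big)_+,\qquad
\min\Big\{1,\Big(1-\frac{\rho_u(y)}{\rho}\Big)_+\Big\}.
$$
The second loss is constrained. Any other common value of $\alpha=\beta$ only rescales $r$ and leaves the bounds unchanged. The losses of Mao et al. are $\mathsf L_{\rm mae}$, $n\mathsf L_{\rm hinge}$ and $\mathsf L_{\rm mar}$, with $\Phi(r)=e^{-r}$.

**$(\mathcal H,\mathcal R)$-consistency bounds.** Let $\mathcal E_{\mathsf L}(h,r)$ be the expected loss and $\mathcal E^*_{\mathsf L}(\mathcal H,\mathcal R)$ its infimum. The minimizability gap is
$$
\mathcal M_{\mathsf L}(\mathcal H,\mathcal R)=\mathcal E^*_{\mathsf L}(\mathcal H,\mathcal R)-\mathbb E_x\Big[\inf_{h\in\mathcal H,\,r\in\mathcal R}\mathbb E[\mathsf L\mid x]\Big].
$$
We define the regret by
$$
\mathrm{Reg}_{\mathsf L}(h,r)=\mathcal E_{\mathsf L}(h,r)-\mathcal E^*_{\mathsf L}(\mathcal H,\mathcal R)+\mathcal M_{\mathsf L}(\mathcal H,\mathcal R).
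$$
A concave non-decreasing function $\Gamma:[0,\infty)\to[0,\infty)$ is a *bound for* $\mathsf L$ if, for every distribution and all $h\in\mathcal H$ and $r\in\mathcal R$,
$$
\mathrm{Reg}_{\mathsf L_{\rm abs}}(h,r)\le\Gamma\big(\mathrm{Reg}_{\mathsf L}(h,r)\big).
$$
The pointwise infimum of all bounds is itself a bound. We call it the *optimal bound* and denote it by $\Gamma^*$. It is concave, and hence continuous on $(0,\infty)$. We say that $\mathsf L$ is *consistent* if $\Gamma^*(t)\to0$ as $t\downarrow0$.

## 3 Optimal bounds for single-stage surrogate losses

We begin with the exact setting of Mao et al., and then let $\Phi$ and $\ell$ vary in turn.

### 3.1 Exponential auxiliary function

**Theorem 1 (Optimal $(\mathcal H,\mathcal R)$-consistency bounds).** *Let $\Phi(r)=e^{-r}$.*

*(a) For all $n$ and $c$, the function*
$$
\Gamma(t)=\sqrt{5ct}+2t
$$
*is a bound for $\mathsf L_{\rm mae}$ and $\mathsf L_{\rm hinge}$. The function $\min\{2\sqrt{ct}+t,(1+\sqrt c)\sqrt t\}$ is a bound for $\mathsf L_{\rm mar}$.*

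*(b) If $c<1-1/n$, then for each of the three losses*
$$
\Gamma^*(t)=2\sqrt{ct}+t\qquad\text{whenever}\qquad
\sqrt t\le\min\Big\{\sqrt{1-\tfrac1n}-\sqrt c,\ \sqrt c\,\frac{1-\sqrt c}{1+\sqrt c}\Big\}.
$$

*(c) Consider $\mathsf L_{\rm mae}$ or $\mathsf L_{\rm hinge}$. If $c<1-1/n$, then $\min\{1,\Gamma(t)\}\le(2+\sqrt5)\,\Gamma^*(t)$ for all $t$. If $\sqrt{Act}+Bt$ is a bound for all $n$ and $c$, then $A\ge5$ and $B\ge2$.*

The proof is in Appendix C.1. The earlier factor $n$ arises because the largest softmax weight may be as small as $1/n$. However, weights spread over $i$ labels have expected accuracy at most $1/i$. They are therefore nearly optimal only when every class probability is small, and then a wrong label costs little. Lemma 9 makes this trade-off precise.

For the first two losses, the bound improves by the factor $n/\sqrt c$ as $t\to0$. Take $n=100$ and $c=0.15$, the CIFAR-100 setting of Mao et al. To guarantee an abstention regret of $0.01$ with $\mathsf L_{\rm mae}$, their theorem requires $t\le2.5\cdot10^{-9}$. By part (b), the exact requirement is $t\le(0.4-\sqrt{0.15})^2\approx1.6\cdot10^{-4}$.

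**Corollary 2 (General costs and excess error bounds).** *Let $\Phi(r)=e^{-r}$ and let $\mathsf L$ be one of the three losses. In $\mathsf L$ and $\mathsf L_{\rm abs}$, replace $c$ by a cost $c(x,y)\in[0,1]$ with mean $\bar c$. Then*
$$
\mathrm{Reg}_{\mathsf L_{\rm abs}}\le\sqrt{5\bar c\,\mathrm{Reg}_{\mathsf L}}+2\,\mathrm{Reg}_{\mathsf L}.
$$
*When $\mathcal H$ and $\mathcal R$ consist of all measurable functions, both regrets are excess errors over the Bayes error.*

This covers learning to defer to one expert with an arbitrary cost in $[0,1]$.

### 3.2 General auxiliary functions

For an admissible $\Phi$ and $z\ge0$, define
$$
T(z)=2c+z-\inf_r\big\{(c+z)\Phi(-r)+c\Phi(r)\big\},\qquad G=T^{-1}.
$$
This is a cost-sensitive version of the transform of Bartlett et al. (2006); see also Scott (2012). Lemma 7 shows that $G$ is well defined and concave. For the exponential, $G(t)=2\sqrt{ct}+t$. We also set
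$$
K=\max_{1\le i\le n}\frac{i}{\max\{1,\ i-\frac1{1-c}\}}\ \le\ \min\Big\{n,\ 1+\frac1{1-c}\Big\}.
$$

**Theorem 3 (Bounds for general auxiliary functions).** *Let $\Phi$ be admissible.*

*(a) The function $KG$ is a bound for $\mathsf L_{\rm mae}$ and $\mathsf L_{\rm hinge}$, and $G$ is a bound for $\mathsf L_{\rm mar}$.*

*(b) For all three losses, $\Gamma^*(t)\ge G(t)$ whenever $G(t)\le1-1/n-c$. If $T'(0)=0$, then $\Gamma^*\le G$ on $[0,t_0]$, for some $t_0>0$ depending only on $\Phi$ and $c$.*

*(c) Let $\Phi(r)=(1-r)_+$. Then $G(t)=t$. If $c<1-1/n$, then $K$ is the smallest slope of a linear bound for $\mathsf L_{\rm mae}$ and for $\mathsf L_{\rm hinge}$.*

The proof is in Appendix C.2. With the hinge auxiliary function, $3t$ is a bound when $c\le1/2$ and $2t$ is a bound when $c\le1/3$, for any number of classes. The condition $T'(0)=0$ holds for the logistic function, so part (b) also gives its optimal bound near zero.

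### 3.3 General multi-class losses

We next ask which other losses $\ell$ can be used in (1), and whether any of them does better. For $p\in\Delta$, let
$$
H_j(p)=\inf\Big\{\sum_yp_y\ell(u,y):\ u\in U\text{ predicts }j\Big\},\qquad H(p)=\min_jH_j(p).
$$

**Theorem 4 (Characterization and universal lower bound).** *Let $\mathsf L$ have the form (1) with $\Phi$ admissible and $c<1-1/n$. Put $\theta=\beta\Psi(c)/\alpha$.*

*(a) $\mathsf L$ is consistent if and only if the following two conditions hold for every $p\in\Delta$, where $q=1-\max_yp_y$:*

1. *$H(p)-\theta$ has the same sign as $q-c$.*
2. *If $q\le c$ and $p_j<\max_yp_y$, then $H_j(p)>H(p)$.*

*(b) Suppose that $\mathsf L$ is consistent, that $\alpha=\beta$, and that $\mathsf L$ is scaled so that $\Psi(c)=c$. Then $\Gamma^*(t)\ge G(t)$ whenever $G(t)\le1-1/n-c$.*

The proof is in Appendix C.3. The first condition corresponds to the rejection-calibration criterion of Ni et al. (2019), and its case $q=c$ underlies the negative result of Mao et al. (2024a). By part (b), no consistent choice of $\ell$ improves on the function $2\sqrt{ct}+t$ of Theorem 1(b).

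## 4 Jointly convex surrogate losses

A surrogate is *jointly convex* if $(u,r)\mapsto\mathsf L(u,r,y)$ is convex on $U\times\mathbb R$ for every $y$. Training linear or kernel models with such a loss is a single convex problem.

### 4.1 Losses of product form

A *product loss* has the form
$$
\mathsf L(u,r,y)=\ell(u,y)\phi(r)+\psi(r),
$$
where $\ell,\phi,\psi$ are finite and non-negative and $\phi$ is non-decreasing. All three functions may depend on $n$ and $c$. This includes (1) for every non-negative, non-increasing $\Phi$.

**Theorem 5 (Threshold for convex product losses).** *Let $c<1-1/n$. If $c\ge1/2$, no product loss is both jointly convex and consistent. If $c<1/2$, the following member of (1) has both properties:*
$$
\mathsf L(u,r,y)=e^{\,r-\rho_u(y)}+2\sqrt{c(1-c)}\;e^{-r}.\tag{2}
$$

The proof is in Appendix C.4. When $c\ge1/2$, two labels can tie with abstention. This forces $\ell$ to be affine and non-constant along a segment, at least in a limit, and joint convexity then forces $\phi$ to be constant.

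Up to its parameters, (2) is the inconsistent pairwise exponential loss of Ni et al. (2019) with the sum over competing labels replaced by a maximum. Ramaswamy et al. (2018) had already used this margin for confidence-based abstention.

### 4.2 Convex losses for all costs

To cover every cost, we let the rejector set the *margin* that the predictor must achieve. For $u\in\mathbb R^n$ and $s\ge0$, let $\nu(u,s)$ be the smallest $\nu$ with $\sum_k(u_k-\nu)_+\le s$. It can be computed by sorting $u$. Put $\operatorname{lse}_\tau(v)=\tau\log\sum_ke^{v_k/\tau}$ for $\tau>0$, and $\operatorname{lse}_0(v)=\max_kv_k$. For $\tau\ge0$, define
$$
\mathsf L_\tau(u,r,y)=\operatorname{lse}_\tau(v)-u_y+\Phi(-r)+c\,\Phi(r),\qquad v_k=\min\big\{u_k,\ \nu(u,\Phi(-r))\big\}.\tag{3}
$$
For $\tau=1$, this is a cross-entropy loss whose largest logits are clipped, inside the normalizer, by a total amount that the rejector controls.

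If $\Phi(-r)$ is frozen at $1$ and the last term is dropped, (3) becomes a known classification loss. For $\tau=0$ it is the adversarial zero-one loss (Fathony et al., 2016; Duchi et al., 2018). For $\tau=1$ it is the multi-class convolutional Fenchel–Young loss of Cao et al. (2025). The new step is to make the margin depend on $r$. For $\tau=0$, this step is the perspective transform of convex analysis.

**Theorem 6 (Bounds for jointly convex surrogates).** *Let $\Phi$ be admissible and $\tau\ge0$.*

*(a) $\mathsf L_\tau$ is jointly convex, and $\mathsf L_{\rm abs}\le2\mathsf L_\tau$. If $\tau>0$ and $\Phi$ is continuously differentiable, then so is $\mathsf L_\tau$.*

*(b) The statements about $\mathsf L_{\rm mae}$ in Theorem 1(a,b), Corollary 2 and Theorem 3(a,b) hold for $\mathsf L_\tau$. For $\tau=0$, so do those in Theorems 1(c) and 3(c).*

The proof is in Appendix C.5. It writes $\mathsf L_\tau$ once as a maximum of convex functions, and once as a product loss plus a cross-entropy term.

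Smoothness can be combined with a linear bound by giving $\Phi$ a linear core, as Mohri and Zhong (2026) do for classification. Take $\Phi(r)=1-r$ for $r\le1/2$ and $\Phi(r)=\frac12e^{1-2r}$ otherwise. Evaluating the infimand in $T$ at $r=-1/2$ gives $T(z)\ge z/2$. Hence $\mathsf L_1$ is jointly convex, is continuously differentiable, and admits the bound $6t$ for all $n$ and all $c\le1/2$.

## 5 Conclusion

The growth with $n$ in the known single-stage bounds is not a property of the losses. With the exponential auxiliary function, their optimal bound near zero is $2\sqrt{ct}+t$. With the hinge auxiliary function, they admit linear bounds with slope at most $1+1/(1-c)$. The same guarantees can be obtained with jointly convex losses, provided that the product form is given up when $c\ge1/2$.

Unlike a product loss, $\mathsf L_\tau$ still penalizes the predictor on confidently rejected points. We have not studied how this affects the minimizability gap of misspecified models, and we report no experiments.

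## References

- P. Awasthi, A. Mao, M. Mohri and Y. Zhong. $\mathcal H$-consistency bounds for surrogate loss minimizers. *ICML*, 2022.
- P. Bartlett, M. Jordan and J. McAuliffe. Convexity, classification, and risk bounds. *JASA*, 2006.
- Y. Cao, H. Bao, L. Feng and B. An. Establishing linear surrogate regret bounds for convex smooth losses via convolutional Fenchel–Young losses. *NeurIPS*, 2025.
- C. Chow. On optimum recognition error and reject tradeoff. *IEEE Transactions on Information Theory*, 1970.
- C. Cortes, G. DeSalvo and M. Mohri. Learning with rejection. *ALT*, 2016a.
- C. Cortes, G. DeSalvo and M. Mohri. Boosting with abstention. *NeurIPS*, 2016b.
- J. Duchi, K. Khosravi and F. Ruan. Multiclass classification, information, divergence and surrogate risk. *Annals of Statistics*, 2018.
- R. Fathony, A. Liu, K. Asif and B. Ziebart. Adversarial multiclass classification: A risk minimization perspective. *NeurIPS*, 2016.
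- R. Fathony et al. Consistent robust adversarial prediction for general multiclass classification. arXiv:1812.07526, 2018.
- R. Frongillo and B. Waggoner. Surrogate regret bounds for polyhedral losses. *NeurIPS*, 2021.
- S. X. Liu, F. Regol, A. Valkanas, P. Rebeschini and M. Coates. Bayes-consistent losses for adaptive inference in classification. arXiv:2610.39709, 2026.
- A. Mao, M. Mohri and Y. Zhong. Predictor-rejector multi-class abstention: Theoretical analysis and algorithms. *ALT*, 2024a. arXiv:2310.14772.
- A. Mao, M. Mohri and Y. Zhong. Realizable $\mathcal H$-consistent and Bayes-consistent loss functions for learning to defer. *NeurIPS*, 2024b.
- A. Mao, M. Mohri and Y. Zhong. A universal growth rate for learning with smooth surrogate losses. *NeurIPS*, 2024c.
- M. Mohri and Y. Zhong. Linear-core surrogates: Smooth loss functions with linear rates for classification and structured prediction. arXiv:2604.27742, 2026.
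- H. Mozannar and D. Sontag. Consistent estimators for learning to defer to an expert. *ICML*, 2020.
- C. Ni, N. Charoenphakdee, J. Honda and M. Sugiyama. On the calibration of multiclass classification with rejection. *NeurIPS*, 2019.
- H. Ramaswamy, A. Tewari and S. Agarwal. Consistent algorithms for multiclass classification with an abstain option. *Electronic Journal of Statistics*, 2018.
- R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.
- C. Scott. Calibrated asymmetric surrogate losses. *Electronic Journal of Statistics*, 2012.
- I. Steinwart. How to compare different loss functions and their risks. *Constructive Approximation*, 2007.
- T. Zhang. Statistical analysis of some multi-category large margin classification methods. *JMLR*, 2004.

## Appendix A. Related work

Consistency bounds with minimizability gaps were introduced by Awasthi et al. (2022). The reduction to conditional risks and the compactness argument of Lemma 10(a) are standard (Zhang, 2004; Steinwart, 2007). Square-root lower bounds for smooth, locally strongly convex surrogates are also known (Frongillo and Waggoner, 2021; Mao et al., 2024c). Our lower bounds identify the exact function for the family (1).

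Convex surrogates and class-independent bounds are available in other formulations of abstention (Ramaswamy et al., 2018; Fathony et al., 2018; Ni et al., 2019). There, the rejection rule is a function of the class scores. For score-based deferral, Mao et al. (2024b) obtain the bound $\sqrt{2t}$ for zero-one expert costs, and $(n+1)t$ for general costs with a mean absolute error loss. A score-based loss can be rewritten in predictor-rejector variables by taking $\max_yu_y-r$ as the abstention score. This does not preserve convexity in general, and it gives no information about the losses (1).

Cao et al. (2025) prove linear bounds for smooth convex surrogates of any discrete loss, using a decoding rule tailored to the surrogate. In our setting the decoding rule is prescribed. Liu et al. (2026) route among $J$ jointly trained classifiers by weighting constrained hinge losses with a soft router. They prove a linear bound with constant $J(n-1)$ for this product-type loss. Theorem 3(c) treats the analogous abstention loss, for which the optimal constant stays bounded in $n$.

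## Appendix B. Useful lemmas

Fix $x$. Let $p\in\Delta$ be the conditional label distribution, $u$ the score vector, $j$ the predicted label and $r$ the rejector value. We use the notation
$$
m=\max_yp_y,\qquad q=1-m,\qquad d=m-p_j,\qquad z=(q-c)_+.
$$
The *calibration gap* of a loss is its conditional risk at $(u,r)$ minus the infimum of that risk. We write $t$ for the gap of the surrogate and $\epsilon$ for the gap of $\mathsf L_{\rm abs}$. The smallest conditional abstention risk is $\min\{q,c\}$, so
$$
\epsilon=(c-q)_+\ \text{ if }r\le0,\qquad \epsilon=z+d\ \text{ if }r>0.
$$
Each regret is the expectation over $x$ of the corresponding gap. Hence a concave non-decreasing $\Gamma$ is a bound if and only if $\epsilon\le\Gamma(t)$ for all $(p,u,r)$. One direction is Jensen's inequality, and the other follows from distributions supported on a single input.

In Lemmas 7 and 8, $\Phi$ is admissible. For $a\ge0$, put
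$$
f_a(r)=a\Phi(-r)+c\Phi(r),\qquad g(a)=\inf_rf_a(r),\qquad D(a)=a+c-g(a).
$$
Thus $T(z)=D(c+z)$.

### B.1 The rejector

**Lemma 7.** *$T$ is a convex, 1-Lipschitz, increasing bijection of $[0,\infty)$. If $a\ge c$ and $r>0$, then $f_a(r)-g(a)\ge T(a-c)$. If $a\le c$ and $r\le0$, then $f_a(r)-g(a)\ge D(a)\ge T(c-a)$.*

*Proof.* The function $g$ is concave and non-decreasing, so $D$ is convex with slopes at most $1$. The function $f_a$ is convex, with $f_a(0)=a+c$ and $f_a'(0)=(a-c)|\Phi'(0)|$. Hence $D\ge0$, with equality only at $c$. This proves the first claim.

In each of the two cases, $rf_a'(0)\ge0$, so $f_a(r)\ge f_a(0)$ and $f_a(r)-g(a)\ge D(a)$. Finally, for $0\le s\le c$ and every $r$,
$$
[f_{c-s}(0)-f_{c-s}(r)]-[f_{c+s}(0)-f_{c+s}(-r)]=s\,[\Phi(r)+\Phi(-r)-2]\ge0.
$$
Taking suprema over $r$ gives $D(c-s)\ge D(c+s)$. ∎

### B.2 Reduction to weights

**Lemma 8.** *The losses $\mathsf L_{\rm mae}$, $\mathsf L_{\rm hinge}$ and $\mathsf L_{\rm mar}$ have the following properties.*

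*(P1) For every $(p,u,r)$ there is $w\in\Delta$ with $w_j=\max_kw_k$ such that*
$$
t\ge\Phi(-r)\,b+f_q(r)-g(q),\qquad\text{where } b=m-\langle w,p\rangle\ge0.
$$
*For $\mathsf L_{\rm mar}$ one can take $w=e_j$, so that $b=d$.*

*(P2) For every $p$, every $S\subseteq\mathcal Y$ and every $j\in S$,*
$$
\Gamma^*\Big(m-\frac{p(S)}{|S|}+D(q)\Big)\ge z+d,
$$
*provided that the argument is positive. For $\mathsf L_{\rm mar}$ this is asserted only for $S=\{j\}$.*

*(P3) For every $p$ with $q<c$, we have $\Gamma^*(D(q))\ge c-q$.*

*Proof.* For each loss we find $w\in\Delta$, maximal at $j$, with $\ell(u,y)\ge1-w_y$ for all $y$.

- For the mean absolute error, take the softmax of $u$.
- For the constrained hinge, the numbers $a_k=(1+u_k/\rho)_+/n$ sum to at least $1$. Take $w=a/\sum_ka_k$.
- For the margin loss, take $w=e_j$.

Conversely, let $w\in\Delta$ have positive entries and a unique maximum at $j$. The vectors $u=\log w$ and $u=\rho(nw-\mathbf 1)$ predict $j$ and give $\ell(u,y)=1-w_y$ for the first and second loss, respectively. For the third loss, $u=\rho e_j$ gives this equality with $w=e_j$.

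It follows that the conditional $\ell$-risk has infimum $q$, and that the conditional $\mathsf L$-risk has infimum $g(q)$. The conditional $\mathsf L$-risk at $(u,r)$ is at least $\Phi(-r)(q+b)+c\Phi(r)$, which proves (P1).

For (P2), use the equality cases with $w$ tending to the uniform distribution on $S$ and $r\downarrow0$. For (P3), take $r=0$ and let $w$ tend to the vertex of a most likely label. In both cases $\epsilon$ equals the right-hand side and $t$ tends to the stated argument, at which $\Gamma^*$ is continuous. ∎

Since $\Phi(-r)\ge1$ for $r>0$, property (P1) and Lemma 7 give
$$
t\ge T(\epsilon)\ \text{ if }r\le0,\qquad t\ge T(z)+b\ \text{ if }r>0.\tag{4}
$$
Applying (P2) with $j$ a most likely label, $S=\{j\}$ and $q=c+G(t)$ gives
$$
\Gamma^*(t)\ge G(t)\qquad\text{whenever }G(t)\le1-1/n-c.\tag{5}
$$

### B.3 The predictor

**Lemma 9.** *Let $w\in\Delta$ be maximal at $j$, and let $b=m-\langle w,p\rangle$. There is an integer $1\le i\le n$ such that*
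$$
b\ge d/i\qquad\text{and}\qquad b\ge m-1/i.\tag{6}
$$
*Consequently,*
$$
b\ge\frac{md}{1+d}\qquad\text{and}\qquad d\le b+\sqrt{b(q+b)}.\tag{7}
$$

*Proof.* Write $w=\int_0^{w_j}\mathbf 1_{\{k:\,w_k>s\}}\,ds$. This expresses $w$ as a convex combination of uniform distributions on sets containing $j$. One such set $S$ satisfies $\langle w,p\rangle\le p(S)/|S|$. With $i=|S|$, we have $p(S)\le\min\{im-d,1\}$, which proves (6).

By (6), $b\ge d/i\ge d(m-b)$, which is the first inequality of (7). Next,
$$
m(q+2d)-d(1+d)=p_j(1-p_j)\ge0.
$$
Therefore $b(q+2d)\ge md(q+2d)/(1+d)\ge d^2$. This rearranges to $(d-b)^2\le b(q+b)$. ∎

### B.4 General product losses

For a product loss and $a\ge0$, define
$$
g_+(a)=\inf_{r>0}\{a\phi(r)+\psi(r)\},\qquad g_-(a)=\inf_{r\le0}\{a\phi(r)+\psi(r)\}.
$$
Put $g_*=\min\{g_+,g_-\}$ and $\chi=g_+-g_-$. The functions $g_\pm$, $H_j$ and $H$ are finite infima of affine functions on polyhedral domains, so they are continuous (Rockafellar, 1970, Theorem 10.2). The function $\chi$ is non-decreasing, because $g_+(a)-a\phi(0)$ is non-decreasing and $g_-(a)-a\phi(0)$ is non-increasing.

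Index abstention by $0$. The infimal surrogate gaps compatible with each decision are
$$
\sigma_0(p)=g_-(H(p))-g_*(H(p)),\qquad\sigma_j(p)=g_+(H_j(p))-g_*(H(p)).
$$
The corresponding target gaps are $\epsilon_0(p)=(c-q)_+$ and $\epsilon_j(p)=(q-c)_++m-p_j$.

**Lemma 10.** *(a) A product loss is consistent if and only if $\epsilon_k(p)>0$ implies $\sigma_k(p)>0$, for all $p$ and all $0\le k\le n$.*

*(b) Suppose that it is consistent and that $c<1-1/n$. Then $\phi$ is not constant, and there is $\theta$ with $\chi(\theta)=0$ such that $H(p)-\theta$ has the sign of $q-c$ for every $p$.*

*Proof.* (a) If $\sigma_k(p)=0<\epsilon_k(p)$, then $\Gamma^*(t)\ge\epsilon_k(p)$ for all $t>0$. Conversely, assume the condition and fix $\eta>0$. By continuity and compactness, there is $\sigma>0$ such that $\sigma_k(p)\ge\sigma$ whenever $\epsilon_k(p)\ge\eta$. Since $\epsilon_k\le1$, the function $\eta+t/\sigma$ is a bound. As $\eta$ is arbitrary, the loss is consistent.

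(b) By (a), $\chi(H(p))<0$ when $q<c$, and $\chi(H(p))>0$ when $q>c$. Both cases occur, so $\chi$ is not constant, and hence neither is $\phi$. By monotonicity of $\chi$, every value of $H$ on $\{q<c\}$ is smaller than every value of $H$ on $\{q>c\}$.

A point with $q=c$ lies in the closure of both sets: move it toward the vertex of a most likely label, or toward the uniform distribution. By continuity, $H$ takes a single value $\theta$ on $\{q=c\}$, and $\chi(\theta)=0$. Monotonicity of $\chi$ now gives the two strict inequalities. ∎

## Appendix C. Proofs of main theorems

### C.1 Proof of the optimal bounds (Theorem 1 and Corollary 2)

Here $g(a)=2\sqrt{ac}$, $D(a)=(\sqrt a-\sqrt c)^2$ and $G(t)=2\sqrt{ct}+t$. Put $\zeta=(\sqrt q-\sqrt c)_+$. Then $T(z)=\zeta^2$ and $z=2\sqrt c\,\zeta+\zeta^2$.

**Part (a).** If $r\le0$, then $\epsilon\le G(t)\le\Gamma(t)$ by (4). Suppose that $r>0$, and put $t'=\zeta^2+b$, so that $t'\le t$. Since $\sqrt q\le\sqrt c+\zeta$, the triangle inequality in the plane gives $\sqrt{q+b}\le\sqrt c+\sqrt{t'}$. By (7) and the Cauchy–Schwarz inequality,
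$$
\epsilon=z+d\le\sqrt c\,(2\zeta+\sqrt b)+t'+\sqrt{bt'}\le\sqrt{5ct'}+2t'.
$$

For $\mathsf L_{\rm mar}$, let $R$ be the conditional abstention risk and $R_*=\min\{q,c\}$. We claim that $t\ge(\sqrt R-\sqrt{R_*})^2$.

- If $r\le0$, then either $R=R_*$, or $q<c$ and $t\ge D(q)$ by (P1) and Lemma 7.
- If $r>0$ and $q\ge c$, then $t\ge T(z)+d\ge T(z+d)=(\sqrt R-\sqrt c)^2$.
- If $r>0$ and $q<c$, then $t\ge d=R-R_*\ge(\sqrt R-\sqrt{R_*})^2$.

Thus $\epsilon=R-R_*\le\sqrt t\,(\sqrt R+\sqrt{R_*})$. The bound follows from $\sqrt{R_*}\le\sqrt c$ and $\sqrt R\le\min\{1,\sqrt c+\sqrt t\}$.

**Part (b).** The lower bound is (5). For the upper bound, fix $\lambda\ge2/(1-\sqrt c)$ and put $\eta=1/(\lambda-1)$. We show that, for all $(p,u,r)$,
$$
\epsilon\le\lambda t+c\eta.\tag{8}
$$
The AM–GM inequality gives $G(s)\le\lambda s+c\eta$ for all $s\ge0$. By (4), this proves (8) when $r\le0$. It also proves (8) when $r>0$ and $d\le\lambda b$, since $z=G(\zeta^2)$.

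It remains to treat $r>0$ and $d>\lambda b$. By (7) and $d\le m$, we have $b\ge md/(1+m)$. Hence $m<\eta$, and
$$
d-\lambda b\le d\,\frac{1-m/\eta}{1+m}\le\frac{m(\eta-m)}\eta.\tag{9}
$$
Since $\lambda>2$, the integer $i$ in (6) is at least $3$. Thus $m-1/3\le b<m/2$, and so $q>1/3$. It follows that
$$
\sqrt q-q=\frac{m\sqrt q}{1+\sqrt q}\ge\frac m4.
$$
The condition on $\lambda$ is equivalent to $(1+\eta)\sqrt c\le1-\eta$. In particular $q>1-\eta>c$, and
$$
\sqrt q-(1+\eta)\sqrt c\ge(\sqrt q-q)+(\eta-m)\ge0.
$$
Expanding the square and then using $(a+a')^2\ge4aa'$ gives
$$
c\eta+\lambda\zeta^2-z=\frac{\big(\sqrt q-(1+\eta)\sqrt c\big)^2}{\eta}\ge\frac{4(\sqrt q-q)(\eta-m)}\eta\ge\frac{m(\eta-m)}\eta.
$$
Together with (9), this yields $z+d\le\lambda(\zeta^2+b)+c\eta$, which proves (8).

Now let $t_1>0$ lie in the stated range. Then $\lambda=1+\sqrt{c/t_1}$ is at least $2/(1-\sqrt c)$, and (8) gives $\Gamma^*(t_1)\le2\sqrt{ct_1}+t_1$. The case $t_1=0$ follows by monotonicity.

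**Part (c).** For $0<t\le c$, apply (P3) with $\sqrt q=\sqrt c-\sqrt t$. This gives
$$
\Gamma^*(t)\ge2\sqrt{ct}-t\ge\sqrt{ct}\ge\Gamma(t)/(2+\sqrt5).
$$
Next, (P2) with $p=e_1$, $j=2$ and $S=\{1,2\}$ gives
$$
\Gamma^*(1/2+c)\ge1.\tag{10}
$$
Let $t>c$. If $c\le1/2$, then (10) and concavity give $\Gamma^*(t)\ge\min\{1,t\}$, while $\Gamma(t)\le(2+\sqrt5)t$. If $c>1/2$, then $\Gamma^*(t)\ge\Gamma^*(c)\ge c>1/2$. This proves the first claim.

Suppose that $\sqrt{Act}+Bt$ is always a bound. Letting $c\to0$ in (10) gives $B\ge2$. For $A$, take $n=k+1$ and $c=1-5/k$ with $k$ large. Let $p$ be uniform on the first $k$ labels, and take $j=n$ and $S=\mathcal Y$. Then (P2) gives $\Gamma^*(t_k)\ge5/k$, where
$$
t_k=\frac1{k(k+1)}+\Big(\sqrt{1-\tfrac1k}-\sqrt{1-\tfrac5k}\Big)^2=\frac{5+o(1)}{k^2}.
$$
Multiplying by $k$ and letting $k\to\infty$ gives $\sqrt{5A}\ge5$, so $A\ge5$. ∎

**Corollary 2.** At each $x$, the two gaps are those of the constant cost $c(x)=\mathbb E[c(x,y)\mid x]$. The inequality $\epsilon\le\sqrt{5c(x)t}+2t$ extends to $c(x)\in\{0,1\}$, because both gaps are continuous in the cost. Take expectations and apply the Cauchy–Schwarz inequality. For the classes of all measurable functions, the minimizability gaps vanish (Steinwart, 2007, Lemma 2.5). ∎

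### C.2 Proof of the bounds for general auxiliary functions (Theorem 3)

Write $\delta=1-c$.

**Part (a).** If $r\le0$, then $\epsilon\le G(t)$ by (4). Let $r>0$. Since $T$ is 1-Lipschitz, (4) gives $z+b\le G(t)$. This settles the case of $\mathsf L_{\rm mar}$, for which $b=d$.

For the other losses, put $M=z+m=\max\{\delta,m\}$, and note that $\epsilon\le M$. By (6), $i(z+b)\ge\epsilon$ and $i(z+b)\ge iM-1$. If $i>1/\delta$, then
$$
iM-1\ge M(i-1/\delta)\ge\epsilon\,(i-1/\delta).
$$
Hence $i(z+b)\ge\epsilon\max\{1,i-1/\delta\}$, and so $\epsilon\le K(z+b)\le KG(t)$.

**Part (b).** The lower bound is (5). Suppose that $T'(0)=0$. There is $t_0>0$, depending only on $\Phi$ and $c$, such that at each $t_1\in(0,t_0]$ the concave function $G$ has a supporting line $\Lambda\ge G$ of slope
$$
\lambda\ge\max\{1+2/\delta,\ \delta/T(\delta/2)\}.
$$
It suffices to show that $\Lambda$ is a bound. The case $r\le0$ follows from (4), so let $r>0$.

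If $m\ge\delta/2$, then (7) gives $d\le(1+1/m)b\le\lambda b$. Hence $\epsilon\le\Lambda(T(z))+\lambda b\le\Lambda(t)$. If $m<\delta/2$, then $z>\delta/2$, and $\epsilon\le\delta\le\lambda T(z)\le\Lambda(t)$ because $\Lambda(0)\ge0$.

**Part (c).** Here $g(a)=2\min\{a,c\}$, so $D(a)=|a-c|$ and $G(t)=t$. The maximum defining $K$ is attained at some $i\ge2$. We apply (P2) with $S=\{1,\dots,i\}$ and $j=i$.

Suppose that $(i-1)\delta\le1$. Give mass $\delta$ to each of the first $i-1$ labels, and spread the remaining mass evenly over the others. Since $n\delta>1$, we have $q=c$ and $d>0$. Thus $\Gamma^*(d/i)\ge d$, which forces a slope of at least $i=K$.

Suppose that $(i-1)\delta>1$. Let $p$ be uniform on the first $i-1$ labels. Then $\Gamma^*(\delta-1/i)\ge\delta$, which forces a slope of at least $i/(i-1/\delta)=K$. ∎

### C.3 Proof of the characterization (Theorem 4)

**Part (a).** The convex function $r\mapsto a\Phi(-\alpha r)+\Psi(c)\Phi(\beta r)$ has derivative $\alpha|\Phi'(0)|(a-\theta)$ at $0$. Hence $\chi(a)$ has the sign of $a-\theta$. Lemma 10(b) then shows that the first condition is necessary.

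Assume the first condition. Then $\sigma_0(p)=0$ exactly when $q\ge c$, that is, exactly when $\epsilon_0(p)=0$. Since $\Phi(-\alpha r)\ge1$ for $r>0$, the function $g_+$ is strictly increasing. Hence $\sigma_j(p)=0$ exactly when $H_j(p)=H(p)$ and $q\le c$. On the other hand, $\epsilon_j(p)=0$ exactly when $p_j=m$ and $q\le c$. The criterion of Lemma 10(a) is therefore equivalent to the second condition.

**Part (b).** Rescale $r$ so that $\alpha=\beta=1$. For $0\le q\le1-1/n$, let
$$
p^q=\Big(1-q,\frac q{n-1},\dots,\frac q{n-1}\Big).
$$
The function $q\mapsto H(p^q)$ is concave and non-negative. By (a), it equals $c$ at $q=c$ and exceeds $c$ for $q>c$. Hence $c<H(p^q)\le q$ for $q>c$.

Choose $j$ with $H_j(p^q)=H(p^q)$. Then
$$
0<\sigma_j(p^q)=T\big(H(p^q)-c\big)\le T(q-c),\qquad\epsilon_j(p^q)\ge q-c.
$$
By continuity and monotonicity of $\Gamma^*$, we obtain $\Gamma^*(T(q-c))\ge q-c$. ∎

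### C.4 Proof of the threshold for convex product losses (Theorem 5)

**The case $c<1/2$.** The margin $\rho_u(y)$ is concave in $u$, so (2) is jointly convex. Suppose that $u$ predicts $j$ with margin $\gamma\ge0$. Then $\rho_u(y)\le-\gamma$ for all $y\ne j$, with equality for $u=\gamma e_j$. Therefore
$$
H_j(p)=\inf_{\gamma\ge0}\{p_je^{-\gamma}+(1-p_j)e^\gamma\}=V(1-p_j),
$$
where $V(a)=2\sqrt{a(1-a)}$ for $a\le1/2$ and $V(a)=1$ otherwise. We have $H(p)=V(q)$ and $\theta=V(c)$. Since $V$ is strictly increasing on $[0,1/2]$ and $c<1/2$, both conditions of Theorem 4(a) hold.

**The case $c\ge1/2$.** Here $n\ge3$. Suppose that a product loss is jointly convex and consistent, and let $\theta$ be given by Lemma 10(b). Since $\phi$ is not constant, it is positive somewhere, so each $\ell(\cdot,y)$ is convex.

*Step 1: two optimal loss vectors.* For $j\in\{1,2\}$, let $p^{(j)}$ give mass $1-c$ to $j$ and mass $c/(n-1)<1-c$ to every other label. Take a sequence $u^{(j)}_k$ whose conditional $\ell$-risk under $p^{(j)}$ tends to $H(p^{(j)})=\theta$. Since $p^{(j)}$ has full support, the vectors $\ell(u_k^{(j)},\cdot)$ are bounded. Along a subsequence they converge to a vector $\xi^{(j)}$ satisfying
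$$
\langle\xi^{(j)},p\rangle\ge H(p)\ \text{ for all }p\in\Delta,\qquad\langle\xi^{(j)},p^{(j)}\rangle=\theta.
$$
A small transfer of mass between two labels other than $j$, in either direction, keeps $q=c$ and hence keeps $H=\theta$. All coordinates of $\xi^{(j)}$ other than the $j$-th therefore have a common value $a_j'$. Writing $a_j$ for the $j$-th coordinate, we have
$$
(1-c)a_j+ca_j'=\theta,\qquad \tfrac1na_j+\big(1-\tfrac1n\big)a_j'>\theta.
$$
The second relation comes from the uniform distribution. Since $c<1-1/n$, these relations give $a_j<\theta<a_j'$.

*Step 2: their average is also optimal.* Let
$$
p^\circ=\Big(1-c,\ 1-c,\ \frac{2c-1}{n-2},\dots,\frac{2c-1}{n-2}\Big).
$$
Because $1/2\le c<1-1/n$, this is a probability vector with largest entry $1-c$. Thus $H(p^\circ)=\theta=\langle\bar\xi,p^\circ\rangle$, where $\bar\xi=(\xi^{(1)}+\xi^{(2)})/2$.

Put $\bar u_k=(u_k^{(1)}+u_k^{(2)})/2$. Convexity gives $\limsup_k\ell(\bar u_k,y)\le\bar\xi_y$ for every $y$, while $\sum_yp^\circ_y\ell(\bar u_k,y)\ge\theta$. Since $p_1^\circ>0$, it follows that $\ell(\bar u_k,1)\to\bar\xi_1$.

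*Step 3: $\phi$ is constant.* The function $f=\bar\xi_1\phi+\psi$ is the pointwise limit of the convex functions $\mathsf L(\bar u_k,\cdot,1)$. It is therefore convex and continuous on $\mathbb R$. Let $\gamma=(a_2'-a_1)/2>0$, so that $\xi^{(1)}_1=\bar\xi_1-\gamma$ and $\xi^{(2)}_1=\bar\xi_1+\gamma$.

For $\eta>0$, apply midpoint convexity of $\mathsf L(\cdot,\cdot,1)$ to the points $(u_k^{(1)},r+\eta)$ and $(u_k^{(2)},r-\eta)$, and let $k\to\infty$. Since $\phi$ is non-decreasing, we obtain
$$
\gamma[\phi(r+\eta)-\phi(r)]\le\gamma[\phi(r+\eta)-\phi(r-\eta)]\le f(r+\eta)-2f(r)+f(r-\eta).
$$
Fix $R>0$, take $\eta=2R/N$, and sum over $r=-R+i\eta$ for $0\le i<N$. Both ends telescope:
$$
\gamma[\phi(R)-\phi(-R)]\le[f(R)-f(R-\eta)]-[f(-R)-f(-R-\eta)].
$$
The right-hand side tends to $0$ as $N\to\infty$. Hence $\phi$ is constant, contradicting Lemma 10(b). ∎

### C.5 Proof of the bounds for jointly convex surrogates (Theorem 6)

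Let $\mathrm{Ent}(\mu)=-\sum_k\mu_k\log\mu_k$. We use the Gibbs variational formula
$$
\operatorname{lse}_\tau(v)=\max_{\mu\in\Delta}\{\langle\mu,v\rangle+\tau\,\mathrm{Ent}(\mu)\}.\tag{11}
$$
Define
$$
F(u,s)=\max_{\mu\in\Delta}\{\langle\mu,u\rangle+s(1-\|\mu\|_\infty)+\tau\,\mathrm{Ent}(\mu)\}.
$$
For $w\in\Delta$ we have $\langle\mu,w\rangle\le\|\mu\|_\infty$. Hence, for all $v\in\mathbb R^n$ and $s\ge0$,
$$
F(v+sw,s)\le s+\operatorname{lse}_\tau(v).\tag{12}
$$

Now let $s=\Phi(-r)$ and take $v$ as in (3). Put $w=(u-v)/s$ if $s>0$, and $w=e_j$ if $s=0$. Then $u=v+sw$ and $w\in\Delta$. Moreover, $w$ is maximal at $j$ and is supported on the largest coordinates of $v$.

A maximizer $\mu$ in (11) is the softmax of $v/\tau$ or, when $\tau=0$, the uniform distribution on those coordinates. It satisfies $\langle\mu,w\rangle=\|\mu\|_\infty$, so (12) is an equality for this pair $(v,w)$. We obtain two expressions for the loss:
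$$
\mathsf L_\tau(u,r,y)=F(u,\Phi(-r))-u_y+c\Phi(r),\tag{13}
$$
$$
\mathsf L_\tau(u,r,y)=[\operatorname{lse}_\tau(v)-v_y]+\Phi(-r)(1-w_y)+c\Phi(r).\tag{14}
$$

**Part (a).** Since $\Phi$ is convex and $1-\|\mu\|_\infty\ge0$, formula (13) expresses $\mathsf L_\tau$ as a maximum of jointly convex functions.

Taking $\mu=e_y$ gives $F(u,s)-u_y\ge0$. If $j\ne y$, taking $\mu=(e_j+e_y)/2$ gives $F(u,s)-u_y\ge s/2$. Since $\Phi\ge1$ on $(-\infty,0]$, it follows that $\mathsf L_{\rm abs}\le2\mathsf L_\tau$.

For $\tau>0$ and $s\ge0$, the objective defining $F$ is strictly concave in $\mu$. Its maximizer is therefore unique and depends continuously on $(u,s)$. By Danskin's theorem, $F$ is differentiable at these points, with gradient $(\mu,1-\|\mu\|_\infty)$. The chain rule gives the last claim.

**Part (b).** By (14) and (11), the conditional risk is at least
$$
\tau\,\mathrm{Ent}(p)+\Phi(-r)\,b+f_q(r).
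$$
For the converse, fix $r$ and a most likely label $j$. Let $p'=(1-\eta)p+\eta\mathbf 1/n$ with $0<\eta<1$, and take $u=\tau\log p'+\Phi(-r)e_j$. By (12) and (13), the conditional risk is at most
$$
-\tau\sum_yp_y\log p'_y+f_q(r).
$$
This tends to $\tau\,\mathrm{Ent}(p)+f_q(r)$ as $\eta\to0$. The infimal conditional risk is thus $\tau\,\mathrm{Ent}(p)+g(q)$, and (P1) holds.

The vector $u$ just constructed predicts $j$ when $r\ge0$. Taking $r=0$ proves (P3). Letting $r\downarrow0$ proves (P2) for $S=\{j\}$ with $j$ most likely, and hence (5). The proofs of Theorem 1(a,b), Corollary 2 and Theorem 3(a,b) for $\mathsf L_{\rm mae}$ use only (P1), (5) and continuity of the gap in $c$. They therefore apply to $\mathsf L_\tau$.

Finally, let $\tau=0$ and $r>0$, and let $w\in\Delta$ have a unique maximum at an arbitrary label $j$. The vector $u=\Phi(-r)w$ predicts $j$. By (12) with $v=0$,
$$
\mathsf L_0(u,r,y)\le\Phi(-r)(1-w_y)+c\Phi(r).
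$$
The limiting argument of Lemma 8 now gives (P2) for every $S$. The proofs of Theorems 1(c) and 3(c) therefore apply to $\mathsf L_0$ as well. ∎
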